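# The Price of Random Agent Visits in Task Offloading with Firm Deadlines

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the edge computing model of Doan, Araujo, Kranakis, Lambadaris and Viniotis, a base station can offload tasks only when a mobile agent is present. The agent appears in each slot with probability $p$, without warning. We ask how much could be gained if the visits were announced, correlated or scheduled, provided that they remain independent of the traffic. The savings of a visit scheme are the reduction in optimal expected cost relative to never offloading. For every scheme, we determine the exact worst-case ratio, over finite-horizon instances, between its savings and those of the random agent. The ratio is $2-p-(1-p)^{d+1}$ when the random visits are announced $d$ slots ahead, and at most $2-p$ for every scheme of frequency $p$. In the long run, evenly spaced visits can fall short of a bunched timetable by a factor arbitrarily close to $2-p$. Moreover, no stationary ergodic scheme of frequency $p$ has a better worst-case guarantee than the random agent. Finally, if a penalty costs $r$ times as much as an offload, the worst-case ratio of total costs is $r/e+O(1)$ against timetables, but only $\Theta(\sqrt r)$ against advance notice.

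## I. Introduction

An edge server with intermittent capacity can protect tasks with firm deadlines by sending them to a remote server. In the model of [1], the base station (BS) reaches that server through an autonomous mobile agent (AMA) whose visits are independent coin flips. At each visit, the BS must decide how many tasks to give up without knowing when its next chance will come.

### A. Motivation and Related Works

The random connection is one of the features that distinguish [1] and its extended version [2] from earlier offloading models. Both works characterize the optimal policy for this one visit process. An operator could, however, announce the visits or put the AMA on a timetable. This raises the question studied here: *what does the randomness of the visits cost?*

The closest results are prophet inequalities. For a single choice among independent nonnegative rewards, foresight gains at most a factor of 2 [3]. Rewards at Poisson times are compared with a prophet in [4], and stopping restricted to Poisson times is studied in [5]. Here the BS acts repeatedly, and each action changes an $N$-dimensional buffer and hence the worth of all later visits. Future information has also been studied for the arrivals to a queue [6] and for the supply of an inventory [7]. We know of no earlier comparison of visit processes in the model of [1].

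On the choice of a timetable, Hajek [8] showed that evenly spaced sequences are optimal for routing a given fraction of arrivals to a queue. This extends to other multimodular costs [9]. We show that the analogous statement fails for the AMA.

Our proofs use several known ideas:

- Lemma 1 adapts the discrete convexity arguments for lost-sales and perishable inventories [10], [11].
- Proposition 1 uses a value function as a penalty, as in information relaxations [12].
- The extremal instance for Theorem 1 imitates the classical two-reward example for prophet inequalities.
- Theorem 3 uses the correlation gap argument [13], [14] and the exchangeability argument behind boosted sampling [15].

### B. Model Novelty and Main Contributions

We keep the buffer, traffic and costs of [1]. We allow any visit process and any forecast of it, as long as both are independent of the traffic. Our contributions are as follows.

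- Theorem 1 gives, for each such scheme, its exact worst-case advantage in savings over the random AMA on finite-horizon instances. The answer is the value of a stopping problem that involves only the visits and the forecast.
- Theorem 2 treats long-run savings. Evenly spaced visits can lose a factor approaching $2-p$, even when all tasks have deadline 2. The random AMA is minimax optimal among stationary ergodic schemes of its frequency.
- Theorem 3 compares total costs. As the penalty grows, the worst-case advantage of a timetable grows linearly, while that of notice alone grows like a square root.

Sections II and III give the model and its Dynamic Programming (DP) formulation. Section IV establishes properties of the cost function, and Section V states the main results. Section VI gives a numerical example, and Section VII concludes. Appendices A, B and C prove the theorems, lemmas and propositions.

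## II. System Model

The system runs in slots $t=0,\dots,T-1$. Its state is $\mathbf s=(n_1,\dots,n_N)\in\mathbb Z_+^N$, where $n_j$ counts the tasks with deadline $j$. Put $S_j=n_1+\dots+n_j$ and $S_0=0$. Let $\mathbf e_j$ be the $j$th unit vector, with $\mathbf e_0=\mathbf 0$.

We write $\mathbf s\ominus L$ for the state left after removing the $L$ most imminent tasks. Its partial sums are $(S_j-L)^+$. As in [1], each slot consists of four events.

1. **Offloading.** The indicator $v_t$ equals 1 if the AMA is present. The BS chooses $L_t\in\mathbb Z_+$, with $L_t=0$ if $v_t=0$. It pays $C_oL_t$ and moves to $\mathbf s_t\ominus L_t$.
2. **Deadline shifting.** Each remaining task with deadline 1 expires at cost $C_p$. The state $\mathbf s$ becomes $\operatorname{sh}(\mathbf s)=(n_2,\dots,n_N,0)$.
3. **Arrival.** The vector $\mathbf e_{k_t}$ is added, where $k_t=k$ with probability $\lambda_k$, for $0\le k\le N$.
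4. **Local processing.** With probability $\mu$, the most imminent task, if any, is processed. Let $\sigma_t$ indicate that processing is available.

The pairs $\xi_t=(k_t,\sigma_t)$ are independent, and $\omega=(\xi_t)_t$ is called the *traffic*. Events 2–4 map $\mathbf s$ to
$$F_\xi(\mathbf s)=(\operatorname{sh}(\mathbf s)+\mathbf e_k)\ominus\sigma .$$
We allow $L_t$ to exceed the buffer content. The surplus is paid for and wasted, so no optimal cost changes.

Fix costs $0<C_o<C_p$ and a visit probability $p\in(0,1)$, which is $p_u$ in [1]. Put
$$r=\frac{C_p}{C_o},\qquad \bar c=pC_o+(1-p)C_p,\qquad a=\frac{C_o}{\bar c}\in(0,1).$$
An *instance* is a choice of $N$, $T$, $\mathbf s_0$, $(\lambda_k)$ and $\mu$.

**Definition 1.** A *visit scheme* $\mathcal V$ is a $\{0,1\}$-valued process $(v_t)_{t\ge0}$ adapted to a filtration $(\mathcal G_t)$, with $\mathcal G_\infty$ independent of the traffic. A policy chooses $L_t$ from $\mathcal G_t$ and $\xi_0,\dots,\xi_{t-1}$. The scheme has *frequency $p$* if $\mathbb P(v_t=1)=p$ for all $t$, and *frequency at most $p$* if $\mathbb P(v_t=1)\le p$ for all $t$.

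Thus $\mathcal G_t$ is what the BS knows about the AMA in slot $t$. It always includes an independent random seed. The main examples are the following.

- The *random AMA* $\mathcal B$ of [1] has independent Bernoulli($p$) visits, and $\mathcal G_t$ reveals $v_0,\dots,v_t$.
- The scheme $\mathcal B^d$, for $0\le d\le\infty$, has the same visits with *$d$ slots of notice*: $\mathcal G_t$ reveals $v_0,\dots,v_{t+d}$.
- In a *timetable*, $\mathcal G_0$ reveals all visits. A *periodic timetable* repeats a fixed pattern from a uniformly random phase.
- The *regular timetable* is $v_t=\lfloor (t+1)p+U\rfloor-\lfloor tp+U\rfloor$, with $U$ uniform on $[0,1)$.

Let $J(\mathcal V)$ be the optimal expected total cost under $\mathcal V$, and let $J^0$ be the expected cost of never offloading. The *savings* of $\mathcal V$ are
$$W(\mathcal V)=J^0-J(\mathcal V).$$
Dividing by $T$ gives the time averages of [1] and changes no ratio.

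## III. Dynamic Programming Formulation

We need the DP equation only for $\mathcal B$. We index it by the current slot, with $J_T=0$:
$$H_t(\mathbf s)=C_pn_1+\mathbb E\,J_{t+1}(F_{\xi_t}(\mathbf s)),$$
$$J_t(\mathbf s)=(1-p)H_t(\mathbf s)+p\min_{L\ge0}\{C_oL+H_t(\mathbf s\ominus L)\}.$$
Then $J(\mathcal B)=J_0(\mathbf s_0)$. Define the *visit premium*
$$\Delta_t(\mathbf s)=\max_{L\ge0}\{H_t(\mathbf s)-H_t(\mathbf s\ominus L)-C_oL\}\ge0,$$
so that $J_t=H_t-p\Delta_t$. Let $\mathbf s_t^0$ be the state in slot $t$ when nothing is ever offloaded. The premium of the random AMA bounds the savings of every other scheme.

**Proposition 1.** *We have $W(\mathcal B)=p\sum_{t<T}\mathbb E\,\Delta_t(\mathbf s^0_t)$. Under any visit scheme, a policy with states $\mathbf s_t$ saves at most*
$$\sum_{t<T}\mathbb E\Big[p\big(\Delta_t(\mathbf s_t^0)-\Delta_t(\mathbf s_t)\big)+v_t\Delta_t(\mathbf s_t)\Big].\tag{1}$$

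*Proof:* In Appendix C.1.

## IV. Properties of the Cost Function

### A. Monotonicity of the Visit Premium

Put $\Phi(\mathbf s,\mathbf s')=\max_{0\le j\le N}(S_j-S'_j)\ge0$. Let $X$ be the lattice of vectors $\mathbf x\in\mathbb Z^{N+1}$ with $x_0\le\dots\le x_N$. Such a vector *represents* the state $(x_1-x_0,\dots,x_N-x_{N-1})$. A function $f$ of the state thereby defines a function $\hat f$ on $X$.

**Definition 2.** The class $\mathcal C$ consists of the nonnegative functions $f$ such that

- (i) $f(\mathbf s)-f(\mathbf s')\le C_p\Phi(\mathbf s,\mathbf s')$ for all states $\mathbf s,\mathbf s'$;
- (ii) $\hat f(\mathbf x\vee\mathbf x')+\hat f(\mathbf x\wedge\mathbf x')\le\hat f(\mathbf x)+\hat f(\mathbf x')$ for all $\mathbf x,\mathbf x'\in X$.

Inequalities between vectors are componentwise.

**Lemma 1.** *The class $\mathcal C$ is convex. If $f\in\mathcal C$, then for fixed $k$ and $L$ the following functions of $\mathbf s$ are in $\mathcal C$:*
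$$f(\mathbf s+\mathbf e_k),\qquad C_pn_1+f(\operatorname{sh}(\mathbf s)),\qquad f(\mathbf s\ominus L),\qquad \min_{L'\ge0}\{C_oL'+f(\mathbf s\ominus L')\}.$$
*Moreover, for $f\in\mathcal C$ and $\mathbf s\le\mathbf s'$,*
$$f(\mathbf s)-f(\mathbf s\ominus L)\le f(\mathbf s')-f(\mathbf s'\ominus L).\tag{2}$$

*Proof:* In Appendix B.1.

**Lemma 2.** *We have $\mathbf s\ominus L\le\mathbf s$. If $\mathbf s\le\mathbf s'$, then*
$$\mathbf s\ominus L\le\mathbf s'\ominus L,\qquad F_\xi(\mathbf s)\le F_\xi(\mathbf s'),\qquad \Delta_t(\mathbf s)\le\Delta_t(\mathbf s').$$

*Proof:* In Appendix B.2.

### B. Diminishing Returns of Offloading

Fix the traffic. For $\mathbf L=(L_0,\dots,L_{T-1})\in\mathbb Z_+^T$, let $R(\mathbf L)$ be the number of expirations without offloading minus the number under the decisions $\mathbf L$. Let $\mathbf u_t$ be the unit vector of slot $t$.

**Lemma 3.** *The increment $R(\mathbf L+\mathbf u_t)-R(\mathbf L)$ lies in $[0,1]$ and is nonincreasing in every coordinate of $\mathbf L$.*

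*Proof:* In Appendix B.3.

## V. Comparison of Visit Schemes

### A. The Exact Advantage of a Scheme

Consider a game with a target slot $t$. A player may quit at any visit before $t$ and receive 1. A player who has not quit receives $1/p$ if the AMA comes in slot $t$, and nothing otherwise.

**Definition 3.** A *$t$-rule* is a stopping time $\tau\in\{0,\dots,t\}$ of $(\mathcal G_u)$ with $v_\tau=1$ on $\{\tau<t\}$. Put
$$\Gamma(\mathcal V)=\sup_{t\ge0}\ \sup_{t\text{-rules }\tau}\Big[\mathbb P(\tau<t)+\frac1p\,\mathbb P(\tau=t,\ v_t=1)\Big].\tag{3}$$

**Theorem 1.** *For every visit scheme $\mathcal V$ and every instance,*
$$W(\mathcal V)\le\Gamma(\mathcal V)\,W(\mathcal B).$$
*For every $\mathcal V$, $p$, $C_o$ and $C_p$, no smaller constant is valid for all instances.*

*Proof:* In Appendix A.1.

In particular, the worst-case advantage does not depend on the costs. It is easy to compute in the main cases.

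**Proposition 2.**

1. *If $\mathcal V$ has frequency at most $p$, then $\Gamma(\mathcal V)\le2-p$. Equality holds for every periodic timetable of frequency $p$.*
2. *For finite $d$, $\Gamma(\mathcal B^d)=2-p-(1-p)^{d+1}$. Also, $\Gamma(\mathcal B^\infty)=2-p$.*
3. *Let $\mathcal V$ have frequency $p$. Then $\Gamma(\mathcal V)=1$ if and only if, for all $u<t$, we have $\mathbb P(v_t=1\mid\mathcal G_u)\ge p$ almost surely on $\{v_u=1\}$. Otherwise $\Gamma(\mathcal V)>1$.*

*Proof:* In Appendix C.2.

Part 3 identifies the schemes of frequency $p$ that never beat the random AMA.

**Example 1.** Let the visits be unannounced and form a stationary Markov chain of frequency $p$, with one-step correlation $\theta\ge0$. On $\{v_u=1\}$ we have $\mathbb P(v_t=1\mid\mathcal G_u)=p+(1-p)\theta^{t-u}\ge p$. Hence such a bursty AMA costs at least as much as the random AMA on every instance.

### B. Regular and Bunched Timetables in the Long Run

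The extremal instances for Theorem 1 use a nonempty initial buffer and the end of the horizon. We now show that the factor $2-p$ for timetables needs neither.

A *system* is an instance with $T$ left free. Put $\overline W(\mathcal V)=\limsup_{T\to\infty}W(\mathcal V)/T$. For $0<\eta<1$, consider the system with
$$N=2,\qquad \mathbf s_0=\mathbf 0,\qquad \lambda_1=0,\qquad \lambda_2=1-(1-a)\eta,\qquad \mu=1-a\eta .$$
Write $\overline W_\eta$ for its long-run savings, and put $w=pa^2(C_p-C_o)$.

**Theorem 2.**

1. *Let $\mathcal V$ be a fixed scheme of frequency $p$ whose visits are stationary and ergodic, with any filtration. Then $\overline W_\eta(\mathcal V)/\eta\to w$ as $\eta\to0$.*
2. *There are periodic timetables $\mathcal P_\eta$ of frequency at most $p$ with $\overline W_\eta(\mathcal P_\eta)/\eta\to(2-p)w$.*
3. *Define the guarantee of $\mathcal V$ as the largest $g$ such that $\overline W(\mathcal V)\ge g\overline W(\mathcal P)$ for all systems and all periodic timetables $\mathcal P$ of frequency at most $p$. The random AMA has guarantee $1/(2-p)$, and no scheme as in part 1 has a larger one.*

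*Proof:* In Appendix A.2.

Part 1 includes the regular timetable. The better timetable $\mathcal P_\eta$ alternates between two long phases. In the first, the AMA is always present, so the BS offloads a task only when it is about to expire. In the second, the AMA comes rarely and the BS empties its buffer at each visit.

### C. Total Costs

The ratio of savings is bounded by $2-p$, but the ratio of total costs grows with the penalty. Its rate of growth separates announcing the visits from scheduling them.

**Theorem 3.** *Fix $r>1$.*

1. *For all $p$, all instances and all schemes $\mathcal V$ of frequency at most $p$,*
$$J(\mathcal B)\le(1+r/e)\,J(\mathcal V).$$
*No constant below $1+(r-1)/e$ is valid for all $p$ and all instances, even for the regular timetable.*
2. *For all $p$ and all instances,*
$$J(\mathcal B)\le2\sqrt r\,J(\mathcal B^\infty).$$
*No constant below $(1+\sqrt r)/2$ is valid for all $p$ and all instances.*

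*Proof:* In Appendix A.3.

## VI. Numerical Results

Bunching helps well before the limit in Theorem 2. Take $C_o=1$, $C_p=3$, $p=1/2$ and $\eta=0.2$, so that $\lambda_2=\mu=0.9$. The table is computed from the recursion (5) in Appendix A.2.

| Visits | Cost per slot | Savings per slot | Savings relative to $\mathcal B$ |
|---|---|---|---|
| None | 0.1421 | 0 | 0 |
| Random AMA | 0.0908 | 0.0513 | 1 |
| Every second slot | 0.0860 | 0.0562 | 1.09 |
| Bunched | 0.0771 | 0.0650 | 1.27 |

In the two middle rows, the only choice is whether to offload a task with deadline 2 at a visit. Doing so is better, since the alternative costs 0.0947.

The bunched timetable visits in every slot for one third of its period, and in every fourth slot otherwise. Its row gives the long-period limit for the two-phase policy described after Theorem 2.

## VII. Conclusion

For visits independent of the traffic, the worst-case advantage in savings over the random AMA is the value of the game (3). At equal frequency it is at most $2-p$. Bunched timetables approach this factor in the long run, on systems where even spacing gives no asymptotic gain.

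We have not determined the exact constants in Theorem 3, or the exact long-run value of notice. We also leave open whether the regular timetable is always at least as good as the random AMA in the long run.

## Appendix A: Proofs of Theorems

### A.1. Proof of Theorem 1

**Upper bound.** Fix a policy and a slot $t$, and condition on the entire traffic $\omega$. The law of the scheme is unchanged, each $L_u$ becomes $\mathcal G_u$-measurable, and $\Delta^0=\Delta_t(\mathbf s^0_t)$ becomes a constant.

For $0\le u\le t$, let $\mathbf s^{[u]}$ be the state in slot $t$ if $L_0,\dots,L_{u-1}$ are carried out and nothing is offloaded afterwards. By Lemma 2,
$$\mathbf s^0_t=\mathbf s^{[0]}\ge\mathbf s^{[1]}\ge\dots\ge\mathbf s^{[t]}=\mathbf s_t,$$
and $\Delta_t(\mathbf s^{[u]})$ is nonincreasing in $u$. The state $\mathbf s^{[u+1]}$ is $\mathcal G_u$-measurable, and it equals $\mathbf s^{[u]}$ unless $v_u=1$.

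For $0\le y<\Delta^0$, let $\tau_y$ be the first $u<t$ with $\Delta_t(\mathbf s^{[u+1]})\le y$. Put $\tau_y=t$ if there is none. Then $\tau_y$ is a $t$-rule, and $\tau_y=t$ exactly when $\Delta_t(\mathbf s_t)>y$. Therefore
$$p\big(\Delta^0-\Delta_t(\mathbf s_t)\big)+v_t\Delta_t(\mathbf s_t)=\int_0^{\Delta^0}\big(p\,\mathbf 1\{\tau_y<t\}+v_t\mathbf 1\{\tau_y=t\}\big)\,dy .$$
By (3), the conditional expectation of the right side is at most $p\,\Gamma(\mathcal V)\Delta^0$. Average over $\omega$ and sum over $t$. Proposition 1 then gives $W(\mathcal V)\le\Gamma(\mathcal V)W(\mathcal B)$.

**Sharpness.** Let $I_t$ be the instance with
$$T=t+1,\qquad N=t+2,\qquad \mathbf s_0=\mathbf e_{t+1},\qquad \mu=1,\qquad \lambda_1=a,\qquad \lambda_2=1-a.$$
On $I_0$ we have $W(\mathcal V)=\mathbb P(v_0=1)(C_p-C_o)$. Hence $W(\mathcal V)/W(\mathcal B)$ equals the term $t=0$ of (3).

Now let $t\ge1$. Without offloading, the state in slot $u\le t-1$ is $\mathbf e_{t+1-u}$, whatever the traffic. The state in slot $t$ is $\mathbf e_{k_{t-1}}$. A task therefore expires only in slot $t$, and only if $k_{t-1}=1$. Thus $J^0=aC_p$.

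An offload before slot $t$ empties the buffer, and the buffer then stays empty because $\mu=1$. This decision is independent of $k_{t-1}$, so it saves $w_0=aC_p-C_o$. If the BS waits and the AMA comes in slot $t$, the best decision is to offload exactly when the state is $\mathbf e_1$. This saves $a(C_p-C_o)$ in expectation. Since $C_o=a\bar c$,
$$w_0=pa(C_p-C_o)>0 .$$

Consequently, any $t$-rule $\tau$ gives a policy that saves
$$w_0\Big[\mathbb P(\tau<t)+\frac1p\,\mathbb P(\tau=t,\ v_t=1)\Big].\tag{4}$$
Under $\mathcal B$, the event that a policy waits until slot $t$ is independent of $(k_{t-1},v_t)$. Waiting and offloading early are then both worth $w_0$, so $W(\mathcal B)=w_0$. Taking the supremum of (4) over $t$ and $\tau$ proves sharpness. ∎

### A.2. Proof of Theorem 2

Fix a policy and condition on $\mathcal G_\infty$. The buffer holds at most one task with deadline 2. Let $\alpha_t$ and $\beta_t$ be the conditional probabilities that it holds one before and after offloading in slot $t$. Put $f_t=\alpha_t-\beta_t\ge0$ and $\rho=\lambda_2\mu$.

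A retained task has deadline 1 in the next slot exactly when local processing fails. A new arrival remains in the buffer unless processing is available and there is no retained task. Hence, with conditional expectations,
$$\alpha_{t+1}=\lambda_2a\eta+\rho\beta_t,\qquad \mathbb E\,n_1^{(t+1)}=a\eta\,\beta_t,\qquad \alpha_0=0.\tag{5}$$

We have $1-\rho=\eta+O(\eta^2)$ and $1-\rho\ge a\eta$. Without offloading, $\beta_t$ equals a deterministic $\beta_t^0$ that increases to $\lambda_2a\eta/(1-\rho)$. The expiration rate without offloading therefore increases to
$$\ell=\frac{\lambda_2a^2\eta^2}{1-\rho}=a^2\eta+o(\eta),$$
and $J^0/T\to C_p\ell$. For any policy, (5) gives
$$\beta_t=\beta_t^0-\sum_{u\le t}\rho^{t-u}f_u,\qquad f_t\le a\eta+\alpha_t-\alpha_{t+1}.\tag{6}$$

**Part 1.** Offloading only the tasks with deadline 1 saves $p(C_p-C_o)\ell=w\eta+o(\eta)$ per slot in the long run. It remains to prove the matching upper bound.

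Put $c_t=C_o$ if $v_t=1$, and $c_t=C_p$ otherwise. The conditional cost is at least
$$\sum_{t<T}C_of_t+\sum_{t<T-1}c_{t+1}\,a\eta\,\beta_t .$$
By (6), the conditional savings are at most
$$\sum_{t<T-1}(C_p-c_{t+1})\,\ell+\sum_{u<T}f_u(D_u-C_o),\qquad D_u=a\eta\sum_{i\ge0}\rho^ic_{u+1+i}.$$
Let $b=\lceil1/\eta\rceil$. By (6), the $f_u$ sum to at most $1+ba\eta\le3$ over any $b$ consecutive slots. Splitting time into such blocks and using stationarity gives
$$\overline W_\eta(\mathcal V)\le p(C_p-C_o)\ell+3\eta\,\mathbb E\max_{0\le u<b}|D_u-C_o| .\tag{7}$$

Put $Z_n=\sum_{j=1}^n(c_j-\bar c)$. By the ergodic theorem, for each $\delta>0$ there is an almost surely finite $A$, not depending on $\eta$, with $|Z_n|\le A+\delta n$ for all $n$. For $u<b$, summation by parts yields
$$\Big|D_u-\frac{a\eta\bar c}{1-\rho}\Big|=a\eta(1-\rho)\Big|\sum_{i\ge0}\rho^i(Z_{u+1+i}-Z_u)\Big|\le a\eta\Big(2A+2\delta b+\frac{\delta}{1-\rho}\Big).$$
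As $\eta\to0$, the right side tends to $3a\delta$, and $a\eta\bar c/(1-\rho)\to a\bar c=C_o$. Since $\delta$ is arbitrary, the maximum in (7) tends to 0 almost surely. As $0\le D_u\le C_p$, its expectation tends to 0 as well.

**Part 2.** Put
$$M=\lceil\eta^{-2}\rceil,\qquad G=\lceil\eta^{-1/2}\rceil,\qquad m=\lfloor pM\rfloor-\lceil M/G\rceil .$$
For small $\eta$ we have $m>0$, and $m/M\to p$. The timetable $\mathcal P_\eta$ has period $M$. It visits at position $j\in\{0,\dots,M-1\}$ if $j<m$ or if $G$ divides $j$. Its frequency is at most $p$.

At positions $j<m$, let the BS offload only a task with deadline 1. At the other visits, let it empty the buffer. The expected cost of a full period has three parts.

- Positions $j<m$ cost at most $mC_o\ell$, because $\beta_t\le\beta_t^0$.
- At positions $j\ge m$, offloaded tasks with deadline 2 cost at most $C_o(1+(M-m)a\eta)$, by (6).
- At positions $j\ge m$, tasks with deadline 1 cost at most $C_p(Ga\eta+MGa^2\eta^2)$. Indeed, the buffer is first emptied by position $m+G-1$. From then until the end of the period, $\beta_t\le Ga\eta$ by (5).

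Now $M\eta\to\infty$, $G/M\to0$ and $G\eta\to0$. Using $aC_o=a^2\bar c$, the cost per slot is at most $a^2\eta\,[pC_o+(1-p)\bar c]+o(\eta)$. Since $C_p-\bar c=p(C_p-C_o)$,
$$\overline W_\eta(\mathcal P_\eta)\ge a^2\eta\big[p(C_p-C_o)+(1-p)(C_p-\bar c)\big]-o(\eta)=(2-p)w\eta-o(\eta).$$
The matching upper bound follows from Theorem 1, Proposition 2 and part 1 applied to $\mathcal B$.

**Part 3.** By Theorem 1 and Proposition 2, the guarantee of $\mathcal B$ is at least $1/(2-p)$. By parts 1 and 2, every scheme as in part 1, including $\mathcal B$, has guarantee at most $1/(2-p)$. ∎

### A.3. Proof of Theorem 3

Write $|\mathbf L|=\sum_tL_t$. A policy with decisions $\mathbf L$ has expected cost
$$\operatorname{cost}(\mathbf L)=C_o\,\mathbb E|\mathbf L|+J^0-C_p\,\mathbb E R(\mathbf L)\ \ge\ C_o\,\mathbb E|\mathbf L|.$$
We may assume that the policy to be imitated never offloads more than the buffer holds, so that $\mathbf L$ is bounded. Lemma 3 gives $0\le R(\mathbf L)\le|\mathbf L|$. It also gives, for any vectors $\mathbf 0\le\mathbf K^{(t)}\le\mathbf K$,
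$$R(\mathbf L)-R(\mathbf K)\le R(\mathbf K+\mathbf L)-R(\mathbf K)\le\sum_t\big[R(\mathbf K^{(t)}+L_t\mathbf u_t)-R(\mathbf K^{(t)})\big].\tag{8}$$

**Part 1, upper bound.** Let $\mathbf L$ be the decisions of a policy for $\mathcal V$. The law $\nu_t$ of $L_t$ given $\omega$ depends only on $\xi_0,\dots,\xi_{t-1}$. It puts mass at most $p$ on the positive integers.

Under $\mathcal B$, at a visit in slot $t$, let the BS choose $K_t=j\ge1$ with probability $\nu_t(j)/p$, using fresh randomness. Otherwise let $K_t=0$. Given $\omega$, the $K_t$ are independent with laws $\nu_t$.

Condition on $\omega$. For $z\ge0$, let $\mathbf Y_z$ be independent of $\mathbf L$ and have independent coordinates, the $t$th being the sum of a Poisson($z$) number of independent draws from $\nu_t$. Put $\varphi(z)=\mathbb E R(\mathbf Y_z)$. The function $R$ is bounded, and (8) gives
$$\varphi'(z)=\sum_t\mathbb E\big[R(\mathbf Y_z+L_t\mathbf u_t)-R(\mathbf Y_z)\big]\ge\mathbb E R(\mathbf L)-\varphi(z).$$
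Since $\varphi(0)=0$, we get $\varphi(1)\ge(1-1/e)\,\mathbb E R(\mathbf L)$.

By Lemma 3, the expectation of $R$ is concave in the number of draws in each coordinate. Jensen's inequality, applied one coordinate at a time, gives $\mathbb E R(\mathbf K)\ge\varphi(1)$. Now average over $\omega$ and use $\mathbb E|\mathbf K|=\mathbb E|\mathbf L|$:
$$\operatorname{cost}(\mathbf K)\le\operatorname{cost}(\mathbf L)+\frac{C_p}{e}\,\mathbb E|\mathbf L|\le\Big(1+\frac re\Big)\operatorname{cost}(\mathbf L).$$

**Part 1, lower bound.** Take $p=1/n$, $N=T=n$, $\mathbf s_0=\mathbf e_n$, $\mu=0$ and no arrivals. The regular timetable visits exactly once, so its cost is $C_o$. The random AMA has cost $C_o+(C_p-C_o)(1-1/n)^n$. The ratio tends to $1+(r-1)/e$.

**Part 2, upper bound.** Let $\mathbf L$ be the decisions of a policy for $\mathcal B^\infty$, and put $m=\lfloor\sqrt r\rfloor\ge1$. The law of $L_t$ given $(\omega,v_0,\dots,v_t)$ depends only on what the BS has observed by slot $t$ under $\mathcal B$. It is concentrated at 0 when $v_t=0$. Under $\mathcal B$, let $K_t$ be the sum of $m$ fresh independent draws from this law. Then $\mathbb E|\mathbf K|=m\,\mathbb E|\mathbf L|$.

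Run both policies on the same traffic and visits, with independent seeds. Let $\mathbf K^{<t}$ be $\mathbf K$ with the coordinates from $t$ onward set to zero. Given $(\omega,v_0,\dots,v_t,\mathbf K^{<t})$, the $m$ draws of slot $t$, followed by $L_t$, are independent and identically distributed. Let $\Sigma_j$ be the sum of the first $j$ of them, and put
$$\psi_t(j)=\mathbb E\,R(\mathbf K^{<t}+\Sigma_j\mathbf u_t),\qquad 0\le j\le m+1 .$$
By Lemma 3, $\psi_t$ is concave. Apply (8) with $\mathbf K^{(t)}=\mathbf K^{<t+1}$:
$$\mathbb E R(\mathbf L)-\mathbb E R(\mathbf K)\le\sum_t[\psi_t(m+1)-\psi_t(m)]\le\frac1m\sum_t[\psi_t(m)-\psi_t(0)]=\frac{\mathbb E R(\mathbf K)}m .$$
Rearranging gives $\mathbb E R(\mathbf L)-\mathbb E R(\mathbf K)\le\mathbb E R(\mathbf L)/(m+1)\le\mathbb E|\mathbf L|/(m+1)$. Therefore
$$\operatorname{cost}(\mathbf K)\le\operatorname{cost}(\mathbf L)+\Big(m-1+\frac r{m+1}\Big)C_o\,\mathbb E|\mathbf L|\le2\sqrt r\,\operatorname{cost}(\mathbf L).$$

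**Part 2, lower bound.** Put $q=1-p$ and use the instance $I_t$ of Appendix A.1. There,
$$J(\mathcal B)=C_o=aC_o\big(1+(r-1)q\big).$$
Under $\mathcal B^\infty$, let the BS wait if $v_t=1$, and otherwise offload at the first visit before $t$. By (4), its cost tends, as $t\to\infty$, to
$$C_o-qw_0=aC_o\big(1+(r-1)q^2\big).$$
For $q=1/(1+\sqrt r)$, the ratio of these two costs is $(1+\sqrt r)/2$. ∎

## Appendix B: Proofs of Lemmas

### B.1. Proof of Lemma 1

Convexity of $\mathcal C$ is immediate.

**Property (i).** Adding $\mathbf e_k$ to both states leaves $\Phi$ unchanged. For the shift,
$$\Phi(\operatorname{sh}(\mathbf s),\operatorname{sh}(\mathbf s'))=\max_{1\le j\le N}(S_j-S_j')-(n_1-n_1')\le\Phi(\mathbf s,\mathbf s')-(n_1-n_1'),$$
which gives (i) for the second function. Since $(S_j-L)^+-(S'_j-L)^+\le(S_j-S_j')^+$, applying $\ominus L$ to both states does not increase $\Phi$. This handles the third function. For the fourth, use at $\mathbf s$ a decision that is optimal at $\mathbf s'$.

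**Property (ii).** An arrival translates $\mathbf x$ by a fixed vector. The shift maps $\mathbf x$ to $(x_1,\dots,x_N,x_N)$. Both maps preserve $\vee$ and $\wedge$, and $C_pn_1=C_p(x_1-x_0)$ is linear. This handles the first two functions.

For an integer $z\ge x_0$, let $\mathbf x\vee z$ have coordinates $\max(x_j,z)$. If $\mathbf x$ represents $\mathbf s$, then $\mathbf x\vee z$ represents $\mathbf s\ominus(z-x_0)$. Take also $z'\ge x_0'$, and put $\mathbf y=\mathbf x\vee z$ and $\mathbf y'=\mathbf x'\vee z'$. Then
$$(\mathbf x\vee\mathbf x')\vee(z\vee z')=\mathbf y\vee\mathbf y',\qquad(\mathbf x\wedge\mathbf x')\vee(z\wedge z')\le\mathbf y\wedge\mathbf y'.$$
Both sides of the last inequality have zeroth coordinate $z\wedge z'$. So $\Phi$ vanishes on the pair of states they represent, and by (i), $\hat f$ is no larger on the left than on the right. Combining this with (ii) for $f$ gives
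$$\hat f\big((\mathbf x\vee\mathbf x')\vee(z\vee z')\big)+\hat f\big((\mathbf x\wedge\mathbf x')\vee(z\wedge z')\big)\le\hat f(\mathbf x\vee z)+\hat f(\mathbf x'\vee z').\tag{9}$$

For the third function, take $z=x_0+L$ and $z'=x_0'+L$ in (9).

For the fourth, choose $z$ and $z'$ so that $z-x_0$ and $z'-x_0'$ are optimal decisions at $\mathbf x$ and $\mathbf x'$. At $\mathbf x\vee\mathbf x'$ and $\mathbf x\wedge\mathbf x'$, use the decisions $(z\vee z')-(x_0\vee x_0')$ and $(z\wedge z')-(x_0\wedge x_0')$. These are nonnegative and have the same sum as the two optimal decisions. Hence (9) gives (ii).

**Inequality (2).** Represent $\mathbf s\le\mathbf s'$ by their vectors of partial sums $\mathbf x\le\mathbf x'$. With $z=L$ and $z'=0$, inequality (9) reads
$$f(\mathbf s'\ominus L)+f(\mathbf s)\le f(\mathbf s\ominus L)+f(\mathbf s').\qquad∎$$

### B.2. Proof of Lemma 2

The $j$th coordinate of $\mathbf s\ominus L$ is $\min\{n_j,(S_j-L)^+\}$. It is at most $n_j$ and is nondecreasing in $\mathbf s$. Shifts and arrivals also preserve the order, so $F_\xi$ does.

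Starting from $J_T=0$, Lemma 1 and backward induction give $H_t,J_t\in\mathcal C$. By (2), $\Delta_t$ is a maximum of nondecreasing functions. ∎

### B.3. Proof of Lemma 3

Fix the traffic and $L_{t+1},\dots,L_{T-1}$. Let $h(\mathbf s)$ be the total penalty in slots $t,\dots,T-1$ when the state just after offloading in slot $t$ is $\mathbf s$. This function is built from the zero function by the first three operations of Lemma 1, so $h\in\mathcal C$.

If $\mathbf s$ is the state just after offloading in slot $t$ under $\mathbf L$, then
$$R(\mathbf L+\mathbf u_t)-R(\mathbf L)=\frac{h(\mathbf s)-h(\mathbf s\ominus1)}{C_p}.$$
This lies in $[0,1]$ by (i). Raising $L_u$ for some $u\le t$ can only lower $\mathbf s$, by Lemma 2. By (2), it can therefore only lower the increment. The case $u>t$ follows because the mixed second difference of $R$ is symmetric in $t$ and $u$. ∎

## Appendix C: Proofs of Propositions

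### C.1. Proof of Proposition 1

Condition on $\mathcal G_t$ and $\xi_0,\dots,\xi_{t-1}$, which are jointly independent of $\xi_t$. The cost of slot $t$ plus $J_{t+1}(\mathbf s_{t+1})$ has conditional expectation
$$C_oL_t+H_t(\mathbf s_t\ominus L_t)\ge H_t(\mathbf s_t)-v_t\Delta_t(\mathbf s_t)=J_t(\mathbf s_t)+(p-v_t)\Delta_t(\mathbf s_t).$$
Summing over $t$, the policy costs at least $J_0(\mathbf s_0)+\sum_t\mathbb E[(p-v_t)\Delta_t(\mathbf s_t)]$.

Without offloading, the same conditional expectation equals $J_t(\mathbf s_t^0)+p\Delta_t(\mathbf s_t^0)$. Hence $J^0=J_0(\mathbf s_0)+p\sum_t\mathbb E\,\Delta_t(\mathbf s_t^0)$, which is the first claim. Subtracting the bound on the policy's cost gives (1). ∎

### C.2. Proof of Proposition 2

**Part 1.** The payoff in (3) is at most $1/p$ when $v_t=1$, and at most 1 otherwise. Its mean is therefore at most $1+p(1/p-1)=2-p$. For a periodic timetable of frequency $p$, take $t$ larger than the period. Waiting if $v_t=1$, and otherwise quitting at the first visit, attains the bound.

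For the remaining parts, note that at frequency $p$ the bracket in (3) equals
$$1+\sum_{u<t}\mathbb E\Big[\mathbf 1\{\tau=u\}\Big(1-\frac{\mathbb P(v_t=1\mid\mathcal G_u)}p\Big)\Big].\tag{10}$$

**Part 2.** Under $\mathcal B^d$, the terms with $u<t-d$ vanish. The others sum to
$$\mathbb E\big[\mathbf 1\{t-d\le\tau<t\}(1-v_t/p)\big].$$
This is at most the probability that $v_t=0$ and that a visit occurs in the preceding $\min(d,t)$ slots, namely
$$(1-p)\big(1-(1-p)^{\min(d,t)}\big).$$
Quitting at the first such visit when $v_t=0$, and waiting otherwise, attains this value. Taking the supremum over $t$ gives both formulas.

**Part 3.** If the condition holds, every term of the sum in (10) is nonpositive, and $\tau=t$ gives the value 1. If it fails for some $u<t$, then the event
$$\{v_u=1,\ \mathbb P(v_t=1\mid\mathcal G_u)<p\}$$
has positive probability. Set $\tau=u$ on this event and $\tau=t$ elsewhere. Then (10) exceeds 1. ∎
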